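# Airy Overshoot and the Price of Long Horizons in MPC of the SEIR Model with Cheap Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) without terminal ingredients for the constrained SEIR model, with a quadratic cost that gives weight $\lambda$ to infections and $1-\lambda$ to interventions. We let $\lambda\to1$ at a fixed prediction horizon $T$, for small outbreaks that start before herd immunity and that maximal intervention could suppress. The closed loop overshoots the herd immunity threshold by an amount asymptotic to an explicit multiple of $(1-\lambda)^{1/3}$, which involves the first zero of the derivative of the Airy function. Infinite-horizon optimal trajectories overshoot by only $O((1-\lambda)^{1/2})$. Under a further condition on the parameters, we show that long horizons hold the incidence on a plateau proportional to $1/T$. Consequently, for large $T$, for $\lambda$ close enough to one, and for suitably small initial infection levels, the closed loop costs at least a constant times $T$ as much as MPC with the shortest possible horizon.

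## 1. Introduction

Model predictive control turns a compartmental epidemic model into a policy. An optimal control problem (OCP) is solved over a forecast window, the first part of the solution is applied, and the window is moved on. The designer chooses the length $T$ of the window and the weight $\lambda$ of infections against interventions. We ask what these two choices do to the epidemic.

Much of the theory of epidemic MPC concerns recursive feasibility and convergence. The papers [2, 3] use terminal ingredients for this purpose. Esterhuizen, Sauerteig, Streif and Worthmann [1] dispense with them for the SEIR model with an infection cap and a sufficiently long horizon. Their cost singles out none of the disease-free equilibria, and their analysis leaves open which one is reached. Their simulations also show an unexplained effect: raising $\lambda$ from $0.5$ to $0.99$ lengthens the epidemic from 324 to 1175 days.

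The influence of the horizon has been explored numerically. In [4], longer horizons reduce the required social distancing. In [5] and [6], the cost rises slightly for long horizons, which is attributed to model mismatch and to the solver, respectively. For general systems, controllability assumptions give performance bounds that approach optimality as the horizon grows [7], although performance need not be monotone in the horizon [8]. For non-minimum-phase systems, cheap control can make a fixed horizon destabilising [9].

The closest result on the overshoot that we know of is due to Schnyder et al. [10]. For an infinite-horizon SIR distancing game with linear infection cost, they find an overshoot inversely proportional to that cost when it is large. None of these papers gives a formula for where a receding-horizon controller ends the epidemic, or for how long it takes.

We answer both questions for the scheme of [1] when $\mu=\sqrt{(1-\lambda)/\lambda}$ is small. We assume that the outbreak starts before herd immunity, that maximal intervention can suppress it, and that the initial infected fraction lies between $\mu$ and a small constant.

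- For every fixed horizon, the overshoot is asymptotic to an explicit multiple of $\mu^{2/3}$, and so is the final decay rate. Reaching the threshold takes a time of order $1/\mu$ (Theorem 1). The infinite-horizon overshoot is $O(\mu)$ (Proposition 1), so the exponent $2/3$ is produced by the receding horizon.
- Under an additional hypothesis, which the parameters of [1] satisfy, we let first $\mu\to0$ and then $T\to\infty$. The time and the cost spent between two susceptible levels above the threshold are then explicit multiples of $T/\mu$ and $\mu T$ (Theorem 2). If the initial infected fraction is also at most $\sqrt\mu$, a long horizon is worse than the shortest one by a factor that grows at least linearly in $T$ (Corollary 1).

The second effect occurs with an exact model, global minimisers and a convergent closed loop.

Several of our tools are classical. The Riccati equation behind Theorem 1 also describes slow passage through a fold [11, 12], where the relevant constant is a zero of $\mathrm{Ai}$ rather than of $\mathrm{Ai}'$. Rotated costs and the insertion of a steady piece come from economic MPC [13, 14], and hyperbolicity of the extremal equations is a standard route to turnpike estimates [15]. Here the storage function is unbounded and the rotated cost does not attain its infimum. This leaves a non-hyperbolic direction, which produces the $1/T$ law.

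Section 2 introduces the model and a scaling. Section 3 treats the overshoot and Section 4 treats long horizons. Section 5 compares the results with the simulations of [1], and Section 6 concludes.

## 2. Constrained SEIR Model and Scaled Variables

We first recall the control scheme, and then rescale the infected compartments so that the susceptible fraction becomes a slow variable.

### 2.1. The model and the MPC scheme

Following [1], consider
$$
\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I, \tag{1}
$$
with $\eta>0$ and the cap $I\le I_{\max}$, where $I_{\max}>0$. The inputs are measurable, with $\beta\in[\beta_{\min},b]$ and $\gamma\in[g,\gamma_{\max}]$. Here $b$ and $g$ are the nominal rates, $0<\beta_{\min}<b$ and $0<g<\gamma_{\max}$. The *intervention* is
$$
v=(b-\beta,\ \gamma-g)\in\mathbb V:=[0,\bar v_1]\times[0,\bar v_2],\qquad \bar v=(b-\beta_{\min},\ \gamma_{\max}-g).
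$$
The problem $\mathrm{OCP}_T$ is to minimise $\int_0^T\ell\,dt$ subject to these constraints, where
$$
\ell=\lambda(E^2+I^2)+(1-\lambda)|v|^2,\qquad 0<\lambda<1. \tag{2}
$$
The dynamics are affine in $v$ and the cost is convex in $v$. Hence, for finite $T$, a minimiser exists whenever the problem is feasible [16].

Fix $\delta>0$ and let $T\in\{\delta,2\delta,\dots\}$. At each time $k\delta$, the MPC scheme picks any minimiser of $\mathrm{OCP}_T$ and applies it for time $\delta$. A subscript $k$ denotes a closed-loop value at time $k\delta$. The herd immunity threshold is $\bar S=g/b$. We write $S_\infty$ for the limit of $S$, $\bar t_T$ for the time at which the closed loop reaches $\bar S$, and $J_T^{\rm cl}$ for its total cost. The value of $\mathrm{OCP}_\infty$ is $V_\infty$.

Throughout, $S^0$ is fixed and satisfies

**(H1)** $\quad\bar S<S^0<\min\{1,\gamma_{\max}/\beta_{\min}\}$.

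With $\mu=\sqrt{(1-\lambda)/\lambda}$, the initial state ranges over
$$
\mathcal D_\mu=\{(S^0,E^0,I^0):\ E^0,I^0\ge0,\ \ \mu\le E^0+I^0\le\varepsilon_0\}.
$$
The constant $\varepsilon_0\in(0,\min\{I_{\max},1-S^0\}]$ will be taken sufficiently small, independently of $\lambda$ and $T$. Every fixed state with $0<E^0+I^0\le\varepsilon_0$ is thus covered as $\lambda\to1$.

Positive constants $c,C$ depend only on the model parameters, $\delta$ and $S^0$. We write $f\asymp f'$ for $cf'\le f\le Cf'$. A subscript $T$ allows additional dependence on $T$. All estimates hold for every choice of minimisers.

### 2.2. Scaling and an invariant cone

Put
$$
y=(E,I)^\top/\mu,\qquad n=y_1+y_2,\qquad \theta=y_2/n,\qquad r=y_1/y_2,\qquad s=S-\bar S.
$$
Then $\ell=2(1-\lambda)L$ with $L=\frac12(|y|^2+|v|^2)$, and
$$
\dot S=-\mu\beta Sy_2,\qquad \dot y=Ay,\qquad A=\begin{pmatrix}-\eta&\beta S\\ \eta&-\gamma\end{pmatrix}. \tag{3}
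$$
In particular,
$$
\dot n=\theta n\,(bs-Sv_1-v_2),\qquad \dot\theta=(1-\theta)(\eta-\gamma\theta)-\beta S\theta^2. \tag{4}
$$
Setting $\mu=0$ in (3) and dropping the cap gives the *frozen problem*, in which $S$ is a constant.

Since $\int_0^\infty I\,dt\le1/g$, every trajectory from $\mathcal D_\mu$ has $S\ge\bar Se^{-b/g}$. Thus $\dot\theta$ is uniformly positive near $\theta=0$ and uniformly negative near $\theta=1$. There is therefore a compact interval $\Theta\subset(0,1)$, independent of $S^0$, which $\theta$ enters by time $\delta$ and never leaves. Let $r_->0$ be the least value of $r$ for $\theta\in\Theta$.

A state is called *regular* if it is reached from $\mathcal D_\mu$ at some time $t\ge\delta$. For $\mu=0$, regular means $S\in[\bar S,S^0]$, $n>0$ and $\theta\in\Theta$. From regular states, (3), (4) and (H1) give
$$
|\dot n|\le Cn,\qquad -\dot S\asymp\mu n,\qquad \dot n\le-cn\ \text{ when }v=\bar v. \tag{5}
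$$

## 3. The Overshoot of the Closed Loop

We first collect estimates for $\mathrm{OCP}_T$, then bound the infinite-horizon overshoot, and finally prove Theorem 1.

### 3.1. The finite-horizon problem

Let $A_0$ be the matrix $A$ at $S=\bar S$, $v=0$. Its kernel is spanned by $\bar y=(1-\theta_0,\theta_0)^\top$, where $\theta_0=\eta/(\eta+g)$. Define
$$
\Gamma_T=\frac1\delta\int_{T-\delta}^T\int_0^t(\bar S^2,\,1)\,e^{A_0^\top t'}\bar y\,dt'\,dt>0. \tag{6}
$$
The first lemma says that the controller suppresses large infection levels and responds quadratically to small ones.

**Lemma 1.** *There is $\varepsilon_1>0$ with the following property. Fix $T$, let $\mu\ge0$ be sufficiently small, and start from a regular state with $\mu n(0)\le\varepsilon_1$. Then $\mathrm{OCP}_T$ has the same minimisers as the problem without the cap, and each of them satisfies:*

1. *If $n(0)\ge M_T$, then $n(\delta)\le(1-c)n(0)$. Here $M_T\ge1$ is a constant, which for $\mu=0$ can be chosen independent of $T$.*
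2. *If $\mu n(0)\le c_T$, then $|v|\le C_Tn(0)^2$ on $[0,T]$ and $v_2\ge\min\{\bar v_2,cn(0)^2\}$ on $[0,\delta/2]$.*
3. *As $(\mu,s(0),n(0),\theta(0))\to(0,0,0,\theta_0)$,*
$$
\int_0^\delta\theta\,(Sv_1+v_2)\,dt=(\delta\theta_0^2\Gamma_T+o(1))\,n(0)^2.
$$

*Proof.* Take a minimiser of the problem without the cap, and let $W(t)=\int_t^TL$. Comparison with the input $\bar v$ gives $W(t)\le Cn(t)^2+CT$. Since $\dot W\le-n^2/4$, we get $W(t)\le Cn(0)^2e^{-ct}+CT$. By (5), $n(t)^2\le CW(t-\delta)$ for $t\ge\delta$. Hence
$$
n(t)\le Cn(0)e^{-ct}+C\sqrt T,\qquad 0\le t\le T. \tag{7}
$$
So $I\le C\varepsilon_1+C\mu\sqrt T<I_{\max}$, which proves the first assertion.

We apply Pontryagin's principle [16], which holds in normal form because the endpoint is free. Let $p=(p_1,p_2)^\top$ be the adjoint of $y$, and let $p_0$ be $\mu$ times the adjoint of $S$. Both vanish at $T$, and
$$
-\dot p_0=\mu\beta y_2(p_1-p_0),\qquad -\dot p=A^\top p+y-\beta Sp_0\,(0,1)^\top,
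$$
$$
v_1=\Pi_1\big(Sy_2(p_1-p_0)\big),\qquad v_2=\Pi_2(y_2p_2), \tag{8}
$$
where $\Pi_j$ is the projection onto $[0,\bar v_j]$.

The transition matrix $\Phi(t',t)$ of $A$ is nonnegative for $t'\ge t$ and maps $y(t)$ to $y(t')$. As $\theta\in\Theta$, its norm is at most $Cn(t')/n(t)$. Put $\hat p(t)=\int_t^T\Phi(t',t)^\top y(t')\,dt'$ and $P=\max|p_0|$. Variation of constants gives
$$
n(t)|\hat p(t)|\le C\int_t^Tn^2,\qquad n(t)|p(t)-\hat p(t)|\le CP\int_t^Tn,\qquad P\le C\mu\int_0^Tt\,(n^2+Pn)\,dt. \tag{9}
$$
The last bound follows from the first two and $P\le\mu\int_0^T\beta y_2|p_1|$.

Choose $\delta'\in(\delta/2,\delta)$ so close to $\delta$ that $v=\bar v$ on $[0,\delta']$ implies $n(\delta)\le(1-c)n(0)$. The diagonal entries of $\Phi(t',t)$ are at least $e^{-C(t'-t)}$, so both components of $\hat p$ are at least $cn(0)$ on $[0,\delta']$.

1. If $M_T$ is large, (7) gives $\int(1+t)n\le Cn(0)$ and $\int tn^2\le Cn(0)^2$. For small $\varepsilon_1$, (9) then gives $P+|p-\hat p|\le C\varepsilon_1n(0)$ on $[0,\delta]$. Both arguments in (8) are therefore at least $cn(0)^2$ on $[0,\delta']$, and $v=\bar v$ there. For $\mu=0$ we have $P=0$, so (7) is not needed.

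2. We have $n\asymp_Tn(0)$ on $[0,T]$. By (9), $P+|p-\hat p|\le C_T\mu n(0)^2$ and $|\hat p|\le C_Tn(0)$. Now use (8).

3. By part 2, $A\to A_0$, $y/n(0)\to\bar y$ and $p_0/n(0)\to0$ uniformly. Also $p(t)/n(0)\to\int_0^{T-t}e^{A_0^\top t'}\bar y\,dt'$, which is nonnegative. Insert these limits into (8) and integrate. ∎

After a short transient, the infected fraction is therefore $O(\mu)$.

**Lemma 2.** *Fix $T$ and let $\mu>0$ be sufficiently small. The scheme is recursively feasible from $\mathcal D_\mu$. There is an index $1\le k_0\le C\log(1/\mu)$ such that*
$$
S_{k_0}\ge S^0-C\varepsilon_0,\qquad n_{k_0}\ge c,\qquad \sup_{k\ge k_0}n_k\le C_T,\qquad \int_0^{k_0\delta}\ell\,dt\le C(E^0+I^0)^2.
$$

*Proof.* The first problem is feasible, since $n$ does not increase under $\bar v$. The next state is regular, with $n_1\asymp n_0$. By induction, Lemma 1 applies at all later steps and $n_k\le C\max\{n_0,M_T\}$.

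Let $k_0\ge1$ be the first index with $n_{k_0}\le M_T$. Before $k_0$ we have $1\le n_k\le Cn_0(1-c)^k$, and afterwards $n_k\le CM_T$. The claims follow from (5) by summing geometric series. ∎

### 3.2. The infinite-horizon problem

The next result is the benchmark for the closed loop.

**Proposition 1.** *For small $\mu$ and initial states in $\mathcal D_\mu$, we have $V_\infty\le C(\mu+(E^0+I^0)^2)$. Every minimiser of $\mathrm{OCP}_\infty$ satisfies $\bar S-S_\infty\le C\mu$.*

*Proof.* Let $W$ be the infinite-horizon value function for $L$. At regular states with $\mu n\le I_{\max}$, we claim that
$$
W\le C_0\,(n+n^2+s_+^2/\mu),\qquad\text{and}\qquad W\le Cn^2/|s|\ \text{ if }s<0. \tag{10}
$$
For the second bound use $v=0$. For the first use the feedback $v=\min\{n,1\}\bar v$, which respects the cap. The phase $n\ge1$ costs at most $Cn(0)^2$. Afterwards $L\le Cn^2$ and $cn^2\le-\dot n+Cs_+n$. Integrating, with $n\le-C\dot s/\mu$, proves the claim.

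Applying $\bar v$ until time $\delta$ and then (10) gives the bound on $V_\infty$. Along a minimiser, $n(t)^2\le C\int_t^\infty L$, so $\mu n\le C(\sqrt\mu+\varepsilon_0)\le I_{\max}$. Thus (10) holds for all $t\ge\delta$.

Regard $W$ along the minimiser as a function of $s$. By (5), $dW/ds\ge c_1n/\mu$. For $s\ge0$ put $Z=W-2C_0s^2/\mu-K\mu$. Where $Z\ge0$, (10) gives
$$
C_0(n+n^2)\ge Z+C_0s^2/\mu+K\mu\ge Z+2\sqrt{C_0K}\,s.
$$
Since $s\le1$, a sufficiently large constant $K$ forces $c_1n\ge8C_0s$. Therefore
$$
dZ/ds\ge c_1n/(2\mu)\ge c\min\{Z,\sqrt Z\}/\mu\qquad\text{where }Z\ge0.
$$
At time $\delta$ we have $Z\le C\varepsilon_0^2/\mu^2$. Hence $Z\le1$ once $s$ has decreased by $C\varepsilon_0$. If $s=0$ is reached, then $Z\le e^{-c/\mu}$ and $W\le C\mu$ there.

For $s<0$, (10) gives $n\ge c\sqrt{W|s|}$, so $d\sqrt W/d|s|\le-c\sqrt{|s|}/\mu$. Integration yields $|s|^{3/2}\le C\mu^{3/2}$. ∎

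### 3.3. Passage through the herd immunity threshold

Let $-\Omega$ be the largest zero of $\mathrm{Ai}'$, so that $\Omega=1.01879\ldots$. We use two facts from [17, Ch. 9]. The solutions of $f''=\xi f$ that are bounded at $+\infty$ are the multiples of $\mathrm{Ai}$. On $[-2,\infty)$, the function $-\mathrm{Ai}'/\mathrm{Ai}$ is smooth and has the sign of $\xi+\Omega$.

**Theorem 1.** *Assume (H1), fix $T$, and put*
$$
\alpha=\left(\frac{g^2}{b\,\theta_0\,\Gamma_T}\cdot\frac{1-\lambda}{\lambda}\right)^{1/3}.
$$
*As $\lambda\to1$, uniformly over initial states in $\mathcal D_\mu$, the MPC closed loop satisfies*
$$
\bar S-S_\infty=(\Omega+o(1))\,\alpha,\qquad -\lim_{t\to\infty}\frac{\log(E+I)}{t}=(b\theta_0\Omega+o(1))\,\alpha.
$$
*Moreover, $\bar t_T\asymp_T1/\mu$ and $J_T^{\rm cl}\le C_T\mu+C(E^0+I^0)^2$.*

*Proof.* We argue along an arbitrary sequence of closed loops with $\mu\to0$. Note that $\alpha\asymp_T\mu^{2/3}$.

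*Step 1: approach to the threshold.* Let $k\ge k_0$ and $s_k\ge\alpha$. During this step $s$ changes by $O_T(\mu)=o(s_k)$. By (4) and Lemma 1(2),
$$
cs_k-C_Tn_k^2\le\log(n_{k+1}/n_k)\le Cs_k-c_Tn_k^2.
$$
Put $X_k=n_k^2/s_k$. Since $\mu\le C_Ts_k^{3/2}$, we have
$$
0\le\log(s_k/s_{k+1})\le C\mu n_k/s_k\le C_Ts_k\sqrt{X_k}.
$$
Consequently,
$$
s_k(c-C_TX_k)\le\log(X_{k+1}/X_k)\le s_k\big(C+C_T\sqrt{X_k}-c_TX_k\big).
$$
So $X_k$ increases when it is small and decreases when it is large. Also $X_{k+1}\asymp X_k$ and $X_{k_0}\asymp_T1$. If $k_1$ is the first index with $s_{k_1}<\alpha$, it follows that
$$
n_k^2\asymp_Ts_k,\qquad k_0\le k\le k_1. \tag{11}
$$
Then $\sqrt{s_k}-\sqrt{s_{k+1}}\asymp_T\mu$ for $k_0\le k<k_1$, so $k_1\asymp_T1/\mu$. For $k\ge k_1$ we have $\log(n_{k+1}/n_k)\le C\alpha-c_Tn_k^2$, and hence $n_k^2\le C_T\alpha$.

*Step 2: rescaling.* Define $\bar n=(b\alpha/(\theta_0\Gamma_T))^{1/2}$, so that $\mu g\bar n=b\alpha^2$. Put $\xi_k=s_k/\alpha$ and $Y_k=n_k/\bar n$, and consider the steps with $\xi_k$ in a fixed bounded interval. By Step 1, $Y_k$ is bounded there.

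During the preceding $\log(1/\mu)$ units of time, $s$ and $v$ are $o(1)$, so (4) reads $\dot\theta=\eta-(\eta+g)\theta+o(1)$. Thus $\theta=\theta_0+o(1)$ at these steps. With $\Delta=\delta\theta_0b\alpha$, equations (3), (4) and Lemma 1(3) give
$$
\xi_{k+1}-\xi_k=-\Delta Y_k\,(1+o(1)),\qquad Y_{k+1}-Y_k=\Delta Y_k\,(\xi_k-Y_k^2+o(1)).
$$
The errors are uniform, however small $Y_k$ is.

Let $Y^\mu(\xi)$ be the piecewise linear function through the points $(\xi_k,Y_k)$. It is positive. It tends to zero at its left endpoint $\xi_\infty=(S_\infty-\bar S)/\alpha$, because $\sum_kn_k<\infty$ by (5). On bounded parts of its domain,
$$
dY^\mu/d\xi=(Y^\mu)^2-\xi+o(1). \tag{12}
$$

*Step 3: the limit.* By (11), (12) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly on $[1,\infty)$ to a positive solution of $Y'=Y^2-\xi$. The function $f=\exp(-\int_1^\xi Y)$ is bounded and solves $f''=\xi f$. Hence $Y=-\mathrm{Ai}'/\mathrm{Ai}$.

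By (12) and Grönwall's inequality, $Y^\mu-Y\to0$ uniformly on $(\max\{\xi_\infty,-2\},1]$. Since $Y^\mu>0>Y(-2)$, eventually $\xi_\infty>-2$. Then $Y(\xi_\infty)\to0$, and so $\xi_\infty\to-\Omega$.

*Step 4: rate, time and cost.* For fixed $\mu$ we have $v\to0$ as $t\to\infty$. By (4), $\theta$ tends to the unique zero $\theta_\infty\in(0,1)$ of $(1-\theta)(\eta-g\theta)-bS_\infty\theta^2$, and $\dot n/n\to-b\theta_\infty(\bar S-S_\infty)$. As $\mu\to0$ we have $\theta_\infty\to\theta_0$, which gives the rate.

Since $Y>0$ on $[0,1]$, crossing this interval takes $O(1/\Delta)=o(1/\mu)$ steps. With Step 1 this gives $\bar t_T\asymp_T1/\mu$. Finally, after time $k_0\delta$ we have $\ell\le C_T\mu^2n$ and $\int n\le C/\mu$. Lemma 2 bounds the cost before that time. ∎

## 4. Long Prediction Horizons

We now determine how the closed loop depends on $T$ while $S$ is still above the threshold. We study the frozen problem first, and then transfer the result to small $\mu>0$.

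### 4.1. The frozen problem

For $S>\bar S$, the intervention of least norm with $\beta S=\gamma$ is
$$
v^*=\kappa\,(S,1),\qquad \kappa=\frac{b(S-\bar S)}{1+S^2}.
$$
Put $\gamma_*=g+\kappa$ and $r_*=\gamma_*/\eta$. Under $v^*$, every $y$ with $r=r_*$ is a frozen equilibrium. In this section we also assume

**(H2)** For all $S\in(\bar S,S^0]$, we have $v^*\in\operatorname{int}\mathbb V$ and $\min\{\bar v_1,\ \kappa(1+r_*)/r_-\}\le b/2$.

The second condition is automatic if $\beta_{\min}\ge b/2$. Since $\kappa\to0$ as $S\to\bar S$, (H2) holds for *any* model parameters if $S^0$ is close enough to $\bar S$.

Fix $S_1\in(\bar S,S^0)$. Constants may now depend on $S_1$, and are uniform in $S\in[S_1,S^0]$. All frozen states are regular. Define
$$
F_S(\sigma)=\frac{\big(\eta bS-(\sigma+\eta)(\sigma+g)\big)^2}{2\big(\eta^2S^2+(\sigma+\eta)^2\big)},\qquad Q(S)=\frac\pi2\sqrt{F_S''(0)}. \tag{13}
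$$
Near $\sigma=0$, $F_S(\sigma)$ is the least value of $|v|^2/2$ among constant inputs with growth rate $\sigma$. Lemma 3 will show that $F_S''(0)>0$.

We use the coordinates $\rho=\log(r/r_*)$ and $z=\log\big(y_2\sqrt{1+r_*^2}\big)$, so that $\log|y|=z+O(|\rho|)$. For the adjoints of Lemma 1, put $m_j=p_jy_j\ge0$ and
$$
q=m_1-\kappa r_*,\qquad m=m_1+m_2-\kappa(1+r_*),\qquad w=(\rho,q)^\top.
$$
Define
$$
h(\rho,q,m)=\min_{v\in\mathbb V}\Big\{\tfrac12|v|^2-\tfrac12|v^*|^2+m_1(\beta S/r-\eta)+m_2(\eta r-\gamma)\Big\}. \tag{14}
$$
The minimiser is $v=(\Pi_1(Sm_1/r),\Pi_2(m_2))$, and the extremal equations become
$$
\dot\rho=h_q,\qquad \dot q=-h_\rho-y_1^2,\qquad \dot z=h_m,\qquad \dot m=-|y|^2. \tag{15}
$$
The gradient of $h$ is locally Lipschitz, $h$ is smooth near the origin, and substitution gives $h(0)=0$ and $\nabla h(0)=0$.

Finally, introduce the storage function and the rotated cost
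$$
\Lambda(y)=\kappa\,(r_*\log y_1+\log y_2),\qquad \tilde L=L-\tfrac12|v^*|^2+\dot\Lambda.
$$
The next lemma records the saddle structure of $h$.

**Lemma 3.** *The following hold.*

1. *$\tilde L\asymp n^2+\rho^2+|v-v^*|^2$.*
2. *For $m_1,m_2\ge0$ in a bounded set, $qh_q-\rho h_\rho\le-c|w|^2+Cm^2$.*
3. *$h_{\rho\rho}(0)>0>h_{qq}(0)$. On the curve $h_\rho=h_q=0$ through the origin, $h_m=-am+O(m^2)$, where $a=1/F_S''(0)>0$.*

*Proof.* As a minimum of affine functions, $h$ is concave in $(q,m)$. Its Hessian in these variables is negative definite at the origin, because $v^*$ is interior. With $x=Sm_1/r$ we have
$$
h_\rho=-x\,(b-\Pi_1(x))+\eta rm_2.
$$
If $m=0$ and $m_1,m_2\ge0$, then (H2) gives $\Pi_1(x)\le b/2$. In this range $x(b-\Pi_1(x))$ is nondecreasing in $x$, so $h$ is convex in $\rho$. For $q=0$ it is strongly convex, as $m_2=\kappa$. Thus $h(\rho,0,0)\ge c\rho^2$, while $h(0,q,0)\le-cq^2$ for bounded $q$.

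1. The function $\tilde L-|y|^2/2$ is the expression in braces in (14) at $q=m=0$. It is at least $h(\rho,0,0)+|v-\hat v|^2/2$, where the minimiser $\hat v$ equals $v^*+O(|\rho|)$. This gives the lower bound. The upper bound holds because the function and its gradient vanish at $(\rho,v)=(0,v^*)$.

2. For $m=0$ and $-\kappa r_*\le q\le\kappa$, convexity and concavity give
$$
qh_q-\rho h_\rho\le h(0,q,0)-h(\rho,0,0)\le-c|w|^2.
$$
In general $-\kappa r_*\le q\le\kappa+m$. We reduce to the previous case by moving $m$ to zero and $q$ by at most $|m|$. The error is $O(|m||w|+m^2)$, which Young's inequality absorbs.

3. The signs were shown above, and the curve exists by the implicit function theorem. Define $a$ by $h_m=-am+O(m^2)$ on it. Then $-a/2$ is the critical value in $(\rho,q)$ of the quadratic part of $h$ at $m=1$. Replacing the critical $\rho$ by zero can only increase this value, and makes it negative. Hence $a>0$.

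On the curve, $\sigma:=h_m=\beta S/r-\eta=\eta r-\gamma$. Eliminating $r$ gives
$$
\eta Sv_1+(\sigma+\eta)v_2=\eta bS-(\sigma+\eta)(\sigma+g).
$$
The equation $h_\rho=0$ says that $(\sigma+\eta)v_1=\eta Sv_2$, so $v$ is normal to this line. Thus $|v|^2/2=F_S(\sigma)$ and $h=F_S(\sigma)-F_S(0)+(m_1+m_2)\sigma$. Since $dh/dm=\sigma$ and $d\sigma/dm\ne0$, we obtain $F_S'(\sigma)=-(m_1+m_2)$. Differentiating once more gives $aF_S''(0)=1$. ∎

The frozen $\mathrm{OCP}_T$ is equivalent to minimising $\int_0^T\tilde L\,dt-\Lambda(y(T))$. Let $U_T$ be the value of this problem. It turns out to be bounded independently of the horizon.

**Lemma 4.** *We have $U_T\ge-C$. Fix $M$, let $T$ be large, and let $T^{-2}\le n(0)\le M$. With constants depending on $M$, every frozen minimiser satisfies*
$$
U_T(y(0))\le C,\qquad \int_0^T\tilde L\,dt\le C,\qquad |z(T)|\le C,
$$
$$
U_T(y(\delta))\le U_T(y(0))-\int_0^\delta\tilde L\,dt+C/T. \tag{16}
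$$

*Proof.* Since $\int_0^T\tilde L\ge cn(T)^2$ and $\Lambda$ grows logarithmically, the objective is at least $\frac12\int_0^T\tilde L-C$.

For a uniformly small function $\sigma(t)$, the feedback $v=v^*-(0,\sigma/\theta)$ is admissible. It gives $\dot n=\sigma n$ and $\dot\theta=\eta-(\eta+\gamma_*)\theta+O(|\sigma|)$. By Lemma 3(1),
$$
\int_0^T\tilde L\le C+C\int_0^T(n^2+\sigma^2).
$$
With a small constant $c$, prescribe $1/n=1/n(0)+ct$ on the first third of $[0,T]$ and $1/n=1+c(T-t)$ on the last third. On the middle third, interpolate $\log n$ linearly. There $n=O(1/T)$ and $\sigma=O(T^{-1}\log T)$. This competitor shows that $U_T\le C$. Together with the lower bound, it gives $\int\tilde L\le C$ and $|\Lambda(y(T))|\le C$ for minimisers, hence $|z(T)|\le C$.

Along a minimiser there is a time in $[\delta,T]$ with $n^2+\rho^2\le C/T$. At that time, the input $\beta S=\gamma=\eta r$ is admissible, keeps $y$ constant, and has $\tilde L\le C/T$. Inserting it for a duration $\delta$ into the tail of the minimiser proves (16). ∎

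The key fact is that the first move raises the infection level if it is below $Q/T$, and lowers it if it is above. The reason is that a prediction starting flat at a small level $\omega$ grows approximately like $\omega/\cos(\sqrt a\,\omega t)$. By Lemma 4 it must reach order one at time $T$, which requires $\sqrt a\,\omega T\approx\pi/2$.

**Lemma 5.** *Let $T$ be large, write $\omega=e^{z(0)}$, and suppose $Q/(2T)\le\omega\le1$. There are coefficients $\nu>0$ and $l$, depending only and continuously on $S$, such that every frozen minimiser satisfies, on $[0,\delta]$,*
$$
\dot\rho=-\nu\rho+O(\omega+\rho(0)^2),\qquad \frac{d}{dt}(z+l\rho)=-a\,m(0)+O(\omega^2+\rho(0)^2). \tag{17}
$$
*Also $|m(0)|\le C\omega$, and $|v-v^*|\le C(\omega+|\rho(0)|)$ on $[0,\delta]$. For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, if $\omega,|\rho(0)|,1/T\le c_\varepsilon$, then*
$$
m(0)\ge c_\varepsilon\omega\ \text{ if }T\omega\ge(1+\varepsilon)Q,\qquad m(0)\le-c_\varepsilon\omega\ \text{ if }T\omega\le(1-\varepsilon)Q. \tag{18}
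$$

The proof is given in the appendix.

### 4.2. The frozen closed loop

Iterating these estimates shows that the frozen closed loop settles near the level $Q/T$.

**Lemma 6.** *Let $0<\varepsilon<1/12$ and $c_0>0$. For every sufficiently large $T$ and every $K_T<\infty$, there is a positive $t_0\in\delta\mathbb N$ with the following property. For $S\in[S_1,S^0]$, every frozen closed loop starting in*
$$
\mathcal B_S=\{c_0\le n\le K_T\}\cup\{|\rho|\le T^{-1/2},\ |Te^z/Q-1|\le1/4\}
$$
*satisfies, for all $t\ge t_0$,*
$$
|Te^z/Q-1|\le2\varepsilon,\qquad |\rho|+|v-v^*|\le C/T. \tag{19}
$$

*Proof.* Choose constants $0<\varepsilon_3\ll\varepsilon_2\ll\varepsilon$ independent of $T$, and write $\omega_k=e^{z_k}$.

We first show that the loop reaches a state with $|\rho|,e^z\le\varepsilon_3$ and $Te^z\ge3Q/4$. The second part of $\mathcal B_S$ consists of such states. From the first part, Lemma 1(1) brings $n$ into an interval $[c,M]$ independent of $T$, after which $n\le M$. During the next $K$ steps, with $K$ fixed and $T$ large, we have $n\ge ce^{-CK}\gg1/T$. Summing (16) yields a step on which $\int(n^2+\rho^2)\le C/K$. As $n$ and $\rho$ are uniformly Lipschitz, a large $K$ gives the required state. We restart the index there.

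Consider the region $\mathcal R=\{|\rho|\le\varepsilon_2,\ Q/(2T)\le e^z\le\varepsilon_2\}$. In $\mathcal R$, (17) gives
$$
|\rho_{k+1}|\le(1-c)|\rho_k|+C\omega_k,\qquad \rho_{k+1}^2\le(1-c)\rho_k^2+C\omega_k^2. \tag{20}
$$
Put $\zeta_k^\pm=z_k+l\rho_k\pm C_1\rho_k^2$, and let $m^{(k)}$ be the value $m(0)$ in the $k$th problem. For large $C_1$, (17) and (20) give
$$
\zeta^+_{k+1}-\zeta^+_k\le-a\delta m^{(k)}+C\omega_k^2,\qquad \zeta^-_{k+1}-\zeta^-_k\ge-a\delta m^{(k)}-C\omega_k^2.
$$
By (18), $\zeta^+$ falls by at least $a\delta c_\varepsilon\omega_k/2$ when $T\omega_k\ge(1+\varepsilon)Q$. Likewise, $\zeta^-$ rises by at least this amount when $T\omega_k\le(1-\varepsilon)Q$.

The differences $\zeta^\pm-z$ and the change of $z$ in one step are $O(\varepsilon_2)$. So, for $j\le k$ and up to and including a first exit from $\mathcal R$,
$$
e^{-C\varepsilon_2}\min\{\omega_j,(1-\varepsilon)Q/T\}\le\omega_k\le e^{C\varepsilon_2}\max\{\omega_j,(1+\varepsilon)Q/T\}. \tag{21}
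$$
With $j=0$, (20) and (21) give $\omega_k,|\rho_k|\le C\varepsilon_3$ and $T\omega_k>Q/2$. Hence there is no exit.

By the drift of $\zeta^\pm$, each of the sets $\{Te^z\le(1+\varepsilon)Q\}$ and $\{Te^z\ge(1-\varepsilon)Q\}$ is visited within a time bounded in terms of $T$ and $\varepsilon$. Then (21) gives the first bound in (19). After a further bounded time, (20) and Lemma 5 give the second. ∎

### 4.3. Duration and cost of the epidemic

We can now return to the SEIR model. Define
$$
\tau(S)=\frac2\pi\sqrt{\frac{\eta^{-2}+\gamma_*(S)^{-2}}{F_S''(0)}}.
$$

**Theorem 2.** *Assume (H1) and (H2). Let $\bar S<S_1<S_2<S^0$, and let $\varepsilon_0$ be sufficiently small, depending also on $S_2$. For every $\varepsilon>0$ there is $T_0$, and for every $T\ge T_0$ there is $\lambda_T<1$, such that the following holds for $\lambda\in(\lambda_T,1)$ and initial states in $\mathcal D_\mu$. On the time interval $\mathcal I$ during which the closed loop has $S\in[S_1,S_2]$,*
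$$
\beta SI\approx\frac{\mu}{T\,\tau(S)},\qquad |\mathcal I|\approx\frac T\mu\int_{S_1}^{S_2}\tau(S)\,dS,\qquad \int_{\mathcal I}\ell\,dt\approx\mu T\int_{S_1}^{S_2}\frac{b^2(S-\bar S)^2}{1+S^2}\,\tau(S)\,dS,
$$
*each with relative error at most $\varepsilon$.*

*Proof.* It suffices to obtain relative errors $O(\varepsilon+1/T+\mu)$ for small $\varepsilon$. Fix a large $T$. By Lemma 2, we can choose $c_0$ and $K_T$ so that the state at time $k_0\delta$ lies in $\mathcal B_S$. Let $t_0$ be given by Lemma 6.

We claim that, for small $\mu$, every closed-loop segment starting at a sampling time in $\mathcal B_S$, with $S\in[S_1,S^0]$, satisfies
$$
|Te^z/Q-1|\le3\varepsilon,\qquad |\rho|+|v-v^*|\le2C/T \tag{22}
$$
between times $t_0$ and $2t_0$. Here all quantities are evaluated at the current $S$.

Otherwise there are violating segments with $\mu\to0$ and convergent initial states. Each involves the same finite number of OCPs, and the cap is inactive in all of them. By (8) and (9), their minimisers are equi-Lipschitz, so a subsequence converges uniformly. The cost $\int_0^TL$ is continuous in $\mu$, the initial state and the input, and the input set is fixed. Hence the limits are frozen minimisers, and the limiting segment is a frozen closed loop. This contradicts (19).

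States satisfying (22) lie in $\mathcal B_S$. By induction, (22) holds from time $k_0\delta+t_0$ until $S=S_1$. At the start of this period, $S\ge S^0-C\varepsilon_0-o(1)>S_2$. On $\mathcal I$ we therefore have
$$
-\dot S=\mu\beta Sy_2=\frac{\mu\gamma_*Q}{T\sqrt{1+r_*^2}}\,\big(1+O(\varepsilon+1/T)\big),\qquad \ell=\lambda\mu^2|v^*|^2\,\big(1+O(1/T)\big).
$$
Now $\sqrt{1+r_*^2}/(\gamma_*Q)=\tau$ and $|v^*|^2=b^2(S-\bar S)^2/(1+S^2)$. Integrating with respect to $S$ finishes the proof. ∎

A longer window thus lowers the incidence, but requires the same intervention $v^*$ for longer. The scheme with $T=\delta$ is better in terms of the cost (2) itself.

**Corollary 1.** *Assume (H1) and (H2). There are $c,T_0>0$ such that, for every $T\ge T_0$ and all $\lambda$ sufficiently close to one (depending on $T$), every initial state with $\mu\le E^0+I^0\le\sqrt\mu$ satisfies*
$$
J_T^{\rm cl}\ge cT\,J_\delta^{\rm cl}\ge cT\,V_\infty,\qquad \bar t_T\ge cT\,\bar t_\delta.
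$$

*Proof.* Theorem 2, with any fixed $S_1<S_2$, gives $J_T^{\rm cl}\ge c\mu T$ and $\bar t_T\ge cT/\mu$. Theorem 1 with $T=\delta$ gives $V_\infty\le J_\delta^{\rm cl}\le C\mu$ and $\bar t_\delta\le C/\mu$. ∎

**Remark 1.** The order of the limits matters. The number $\lambda_T$ depends on $T$, and we claim nothing about $T\to\infty$ at fixed $\lambda$. The corollary does show that there is no bound on $J_T^{\rm cl}/V_\infty$ valid for all weights, all initial states and all sufficiently long horizons. This holds for every parameter set with $b>g$, since $S^0$ may be taken close to $\bar S$.

## 5. Comparison with Numerical Simulations

The simulations in [1] use $b=0.44$, $g=1/6.5$, $\eta=1/4.6$, $\beta_{\min}=0.22$, $\gamma_{\max}=0.5$, $\delta=1$ and $T=20$. Both components of $v^*$ are less than $b/2=\bar v_1<\bar v_2$. Hence (H1) and (H2) hold for every $S^0\in(\bar S,1)$.

Diagonalising $A_0$ in (6) gives, with $\vartheta=\eta+g$,
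$$
\Gamma_T=(1+\bar S^2)\,|\bar y|^2\Big(T-\frac\delta2\Big)+\frac{(2\theta_0-1)(1-\theta_0-\bar S^2\theta_0)}{\vartheta}\Big(1-\frac{e^{-\vartheta(T-\delta)}-e^{-\vartheta T}}{\vartheta\delta}\Big).
$$
So $\Gamma_T$ grows linearly in $T$, and here $\Gamma_{20}\approx11.42$. The leading terms in Theorem 1 are an overshoot of $0.204\,\mu^{2/3}$ and a time of $43.8\,\mu^{-2/3}$ days for each tenfold decline in the tail.

The table compares the latter with the three largest weights in [1, Table 1], averaged over the decline from $10^{-5}$ to $10^{-8}$.

| $\lambda$ | Days per tenfold decline in [1] | Leading term of Theorem 1 |
|---|---|---|
| 0.5 | 42.3 | 43.8 |
| 0.7 | 47.7 | 58.1 |
| 0.99 | 187.7 | 202.5 |

No constant has been fitted. This is only a consistency check: just the last row has small $\mu$, and the initial infected fraction $0.19$ used in [1] lies outside our smallness assumption.

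## 6. Conclusions and Perspectives

For small suppressible outbreaks and cheap interventions, we identified the equilibrium that MPC without terminal ingredients selects. Its distance from the herd immunity threshold has order $(1-\lambda)^{1/3}$. This explains why a heavy weight on infections produces a slowly decaying tail. Under (H2), and with $\lambda\to1$ taken first, the time and the cost spent between two susceptible levels above the threshold grow linearly with the horizon.

Two questions remain. The first is the behaviour when $T$ grows with $1/\mu$, where the controller can foresee the depletion of susceptibles and we expect the linear law to end. The second is the extension to large outbreaks, in which the infection cap can be active during the initial transient.

## Appendix A. Proof of Lemma 5

Put $\Sigma^2=|w|^2+m^2+e^{2z}$.

*Step 1: global estimates.* By Lemma 4 and (5), both $n$ and $m_1+m_2=\int_t^T|y|^2$ are bounded. So $\Sigma\le C$, and (15) gives $|\dot\Sigma|\le C\Sigma$. Since $v^*$ is interior, the formula for the minimiser in (14) gives $|q|+|m|\le C(|\rho|+|v-v^*|)$ and $|v-v^*|\le C\Sigma$. By Lemmas 3 and 4,
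$$
\int_0^T\Sigma^2\le C,\qquad \frac d{dt}(\rho q)\le-c|w|^2+C(m^2+e^{2z}). \tag{A.1}
$$

Linearising (15) at the origin gives $\dot w=Bw+B'm+O(\Sigma^2)$, where $B'$ is a constant vector and
$$
B=\begin{pmatrix}h_{q\rho}&h_{qq}\\-h_{\rho\rho}&-h_{\rho q}\end{pmatrix},\qquad B^2=\nu^2\,\mathrm{Id},\qquad \nu^2=h_{\rho q}^2-h_{\rho\rho}h_{qq}>0.
$$
The remainder estimate holds on all of $[0,T]$, because $\Sigma$ is bounded. With $\hat w=(\hat\rho,\hat q)^\top=w+B^{-1}B'm$, Lemma 3(3) gives
$$
\dot w=B\hat w+O(\Sigma^2),\qquad \dot m=O(\Sigma^2),\qquad \dot z=-am+h_{mw}\hat w+O(\Sigma^2). \tag{A.2}
$$
Thus $z-h_{mw}B^{-1}w$ has derivative $-am+O(\Sigma^2)$. Set $\phi(t)=z(0)-a\int_0^tm$. Then $\ddot\phi=a|y|^2$, so
$$
\ddot\phi=a\chi(t)e^{2\phi},\qquad |z(t)-\phi(t)|+|\log\chi(t)|\le C\Big(|w(0)|+|w(t)|+\int_0^t\Sigma^2\Big). \tag{A.3}
$$
In particular, $\chi\asymp1$ and $|\phi(T)|\le C$.

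*Step 2: bounds for $z$ and $m$.* Solutions of equations of the form (A.3), and their derivatives, increase with the initial value, the initial slope and the coefficient. For a constant coefficient $a'$ and zero initial slope, the solution is $e^\phi=\omega'/\cos(\sqrt{a'}\,\omega't)$, where $\omega'=e^{\phi(0)}$.

Where $\dot\phi(t)\ge0$, forward comparison gives $e^{\phi(t)}\le C/(T-t)$. Where $\dot\phi(t)<0$, convexity and backward comparison give $e^{\phi(t)}\le\min\{\omega,C/t\}$.

We also have $e^\phi\ge c/T$ everywhere. This is clear at the endpoints. At an interior minimum, a smaller value would give $e^{\phi(T)}\le2c/T$ by comparison, which is impossible for large $T$.

Hence $e^\phi\asymp1/T$ on $[T/4,3T/4]$. By the mean value theorem, $|m|\le C/T$ somewhere in this interval. Integrating $\dot m=-|y|^2$ from that point yields
$$
|m(t)|+e^{z(t)}\le C\Big(\min\{\omega,1/t\}+\frac1{T-t}\Big). \tag{A.4}
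$$
In particular, $|m|+e^z\le C\omega$ on $[0,T/2]$.

*Step 3: proof of (17).* Multiply the differential inequality in (A.1) by $e^{-\nu't}$, with a small $\nu'\in(0,\nu)$, and integrate by parts. The contributions of $m^2+e^{2z}$ on $[T/2,T]$ and of the endpoint $T$ are exponentially small in $T$, hence $O(\omega^2)$. Using also $|\dot\Sigma|\le C\Sigma$, we obtain
$$
c\,\Sigma(0)^2\le\int_0^Te^{-\nu't}\Sigma^2\,dt\le C\big(|\rho(0)|\,\Sigma(0)+\omega^2\big).
$$
So the integral is $O(\rho(0)^2+\omega^2)$, and so is $\Sigma^2$ on $[0,\delta]$. This gives the bound on $v-v^*$.

Let $u=(h_{q\rho}+\nu)\hat\rho+h_{qq}\hat q$ be the first component of $(B+\nu)\hat w$. By (A.2), $\dot u=\nu u+O(\Sigma^2)$. Integrating backward from $T$ gives $u=O(\rho(0)^2+\omega^2)$ on $[0,\delta]$.

Up to errors of this size, $\dot\rho=-\nu\hat\rho$, and $\hat q$ is a fixed multiple of $\hat\rho$, since $h_{qq}\ne0$. To the same accuracy, $\dot z=-am+l\nu\hat\rho$ for a coefficient $l$ depending only on $S$. Finally, $\hat\rho=\rho+O(\omega)$ and $m=m(0)+O(\omega^2)$ on $[0,\delta]$. This proves (17).

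*Step 4: proof of (18).* By (A.1), there is $t_*\in[T-2\sqrt T,T-\sqrt T]$ with $\Sigma(t_*)^2\le C/\sqrt T$. Integrating (A.1) and using (A.4) gives
$$
\int_0^{t_*}\Sigma^2\le C\big(\rho(0)^2+\omega+T^{-1/2}\big).
$$
Since $|\dot\Sigma|\le C\Sigma$, the same bound holds for $\max_{[0,t_*]}\Sigma^2$. By (A.3), for any $\varepsilon'>0$ we have $|\chi-1|\le\varepsilon'$ on $[0,t_*]$ once $\omega$, $|\rho(0)|$ and $1/T$ are small enough.

Let $\psi_\pm$ solve
$$
\ddot\psi_\pm=a(1\pm\varepsilon')e^{2\psi_\pm},\qquad e^{\psi_\pm(0)}=\omega,\qquad \dot\psi_\pm(0)=\pm a\varepsilon'\omega.
$$
For small $\varepsilon'$, the function $\omega e^{-\psi_\pm}$ is a sinusoid in $\omega t$ with coefficients independent of $\omega$. Its first zero tends to $\omega t=\pi/(2\sqrt a)=Q$ as $\varepsilon'\to0$. Fix $\varepsilon'$ so that both zeros lie within $\varepsilon Q/2$ of $Q$.

Suppose $m(0)\le\varepsilon'\omega$. Then $\phi\ge\psi_-$ on $[0,t_*]$, so $\psi_-$ cannot blow up before $t_*$. Hence $\omega t_*\le(1+\varepsilon/2)Q$, and $\omega T<(1+\varepsilon)Q$ for large $T$. This proves the first half of (18).

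Suppose $m(0)\ge-\varepsilon'\omega$ and $\omega T\le(1-\varepsilon)Q$. Comparison with $\psi_+$ bounds both $e^{\phi(t_*)}$ and $\dot\phi(t_*)$ above by $C_\varepsilon/T$. The remaining time is at most $2\sqrt T$. As long as $\phi\le\phi(t_*)+1$, we have $\ddot\phi=O_\varepsilon(T^{-2})$, so $\phi$ increases by at most $O_\varepsilon(T^{-1/2})$ on $[t_*,T]$. Thus $e^{\phi(T)}=O_\varepsilon(1/T)$, which contradicts $|\phi(T)|\le C$ for large $T$. This proves the second half. ∎
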